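\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\mathop{\rm arg\,min}}

\begin{document}
\title{Localized Fully Implicit Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $O(GD\sqrt T)$ regret bound of fully implicit online learning (FIOL) depends on the size $D$ of the domain. We show that $D$ can be replaced by a \emph{critical radius} $\rho_t$, the distance from the minimizer of the cumulative loss beyond which that loss has average slope above $4G\sqrt t$. For any Bregman divergence, a restarted FIOL has regret $O(G\sum_t\varrho(t)/\sqrt t)$, plus the regret of the first round, for every non-increasing upper bound $\varrho(t)$ on $\rho_t$. It does not know $\varrho$, and its regret is never more than twice that of follow-the-leader. The losses may be adversarial, nonsmooth and individually without curvature. The bound is tight for every $\varrho$, up to a constant factor and a fixed number of initial terms. Every deterministic method that makes a bounded number of subgradient or proximal queries to the current loss alone can be forced to have regret $\Omega(\sqrt T)$ where ours is $O(\sqrt{\log T})$. In the Euclidean case, our regret on each sequence is within an $O(\log\log T)$ factor of a local minimax benchmark, and this factor is optimal.
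\end{abstract}

\section{Introduction}
Online learning algorithms differ in how much of each loss they use. Explicit methods, such as online gradient descent (OGD), use one subgradient. Implicit methods minimize the loss itself together with a proximity term \cite{KB10,M10}. Song, Liu, Liu, Jiang and Zhang \cite{SLLJZ18} studied FIOL, in which neither the loss nor the regularizer is linearized. Their main theorem bounds the regret by
\begin{equation}\label{eq:old}
2GD\sqrt{T/\alpha}-\sum_t\delta_t .
\end{equation}
Here $G$ bounds the subgradients, $D^2$ bounds the Bregman divergence, $\alpha$ is its strong convexity constant, and $\delta_t\ge0$ is the gain from not linearizing.

Campolongo and Orabona \cite{CO20,CO21} quantified the benefit of implicit updates through the temporal variability $V_T$ of the losses. Their algorithm AdaImplicit has regret $O(\min\{1+V_T,\sqrt T\})$, and \cite{ChO23} obtains the same for follow-the-regularized-leader. One can also obtain, up to a constant factor, the better of a worst-case bound and the regret of follow-the-leader (FTL) \cite{REGK14,BBY24}. When the leader is unstable, all these guarantees pay for a global measure of the size of the problem.

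Faster rates are known under curvature. If every loss is uniformly convex of degree $q>2$, regret $O(T^{(q-2)/(2q-2)})$ is possible \cite{ST10}. MetaGrad and Maler \cite{EK16,WLZ19} adapt to curvature of the individual losses, or of the expected loss for stochastic data. Curvature that appears only in the \emph{cumulative} loss of an adversarial sequence is less well understood. For linear losses on curved sets, with average gradients bounded away from zero, FTL has regret $O(\log T)$ for $q=2$ \cite{HLGS17} and $O(T^{(q-2)/(q-1)})$ for $q>2$ \cite{KAP20}. Tsuchiya and Ito \cite{TI24} halve this exponent for stochastic losses, up to logarithms. The closest general approach is the localization of Rakhlin, Shamir and Sridharan \cite{RSS12}. It restricts a block of $k$ rounds to the points that could become leaders during that block, which corresponds to a slope of order $Gk$.

We localize FIOL at a slope of order $G\sqrt k$, and obtain the following results. First, we replace $D$ in \eqref{eq:old} by the critical radii of the observed sequence (Theorem~\ref{thm:main}). Up to absolute constants, this one bound contains both regret theorems of \cite{SLLJZ18} and the $\min\{1+V_T,\sqrt T\}$ bound of \cite{CO20}. It also gives the exponent $(q-2)/(2q-2)$ from growth of the cumulative loss alone. Second, we prove that such a bound is out of reach for FIOL with any deterministic step size rule based on its usual feedback, and for AdaImplicit, MetaGrad and Maler (Theorem~\ref{thm:sep}). Third, we prove optimality for each profile of radii (Theorem~\ref{thm:profile}) and against a local minimax benchmark (Theorem~\ref{thm:local}).

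Several ingredients are borrowed. Alternating between FTL and a safe method comes from FlipFlop \cite{REGK14}. Restarts under growth conditions are standard in stochastic optimization \cite{JN14}. Telescoping a common part of the losses follows \cite{DSST10,CO20}. The critical radius is an empirical analogue of the modulus of continuity of \cite{ZCDL16}. The new step concerns leaders that move far. Each time the leader leaves a ball larger than the critical radius, the growth of the past loss pays for the whole run of FIOL in that ball. Such restarts are free, however many there are.

\section{Theory}
We begin with the notation and the setting. Let $\Omega\subseteq\mathbb R^d$ be closed and convex. Let $\psi$ be continuously differentiable and $\alpha$-strongly convex on $\Omega$ with respect to a norm $\|\cdot\|$. Define
\[
B_\psi(u,v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle,\qquad
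\Delta(u,v)=\sqrt{2B_\psi(u,v)/\alpha}\ \ge\ \|u-v\|.
\]
The \emph{Euclidean case} is $\psi=\frac12\|\cdot\|_2^2$ and $\alpha=1$, where $\Delta(u,v)=\|u-v\|_2$.

In round $t$ the learner plays $w_t\in\Omega$ and then observes $F_t=f_t+r$. The loss $f_t$ and the regularizer $r$ are convex and continuous on $\Omega$. Put $S_t=\sum_{s\le t}F_s$ and $\bar F_t=S_t/t$. We assume that each $S_t$ attains its minimum, and we fix a minimizer $v_t$, the \emph{leader}. Write
\[
R_t=\sum_{s\le t}F_s(w_s)-S_t(v_t),\qquad E_t(u)=S_t(u)-S_t(v_t),\qquad e_t=E_t(v_{t-1})\quad(t\ge2).
\]
Playing $w_t=v_{t-1}$ gives $R_t-R_{t-1}=e_t$. Hence FTL, started at $w_1$, has regret $R_T^{\rm FTL}=R_1+\sum_{t=2}^Te_t$.

Our only quantitative assumption is that, for a known $G>0$,
\begin{equation}\label{eq:ass}
f_t-f_s\ \text{ is $2G$-Lipschitz on $\Omega$ for all } s,t .
\end{equation}
This holds if all the $F_t$ are $G$-Lipschitz, which is the gradient hypothesis of \cite{SLLJZ18} read uniformly over $\Omega$. It also holds for arbitrary $r$ if all the $f_t$ are $G$-Lipschitz.

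The \emph{critical radius} at time $t$ is
\begin{equation}\label{eq:rho}
\rho_t=\sup\big\{\Delta(u,v_t):\ u\in\Omega,\ E_t(u)\le4G\sqrt t\,\Delta(u,v_t)\big\}\in[0,\infty].
\end{equation}
For example, let $F_t(w)=|w-y_t|$ on an interval, with $G=1$. Suppose that at most $t/2-4\sqrt t$ of the points $y_1,\dots,y_t$ lie on each side of a closed subinterval $J$. Then $E_t(u)\ge8\sqrt t\dist(u,J)$, so $\rho_t\le2|J|$. The radius is thus bounded by the width of a confidence interval for the median, although the data need not be random.

The FIOL update with step size $\eta$ is
\begin{equation}\label{eq:fiol}
w_s^+=\argmin_{w\in\Omega}\Big\{f_s(w)+r(w)+\frac1\eta B_\psi(w,w_s)\Big\}.
\end{equation}
Given a subgradient $F_s'(w_s)$, its one-step gain is $\delta_s=F_s(w_s^+)-F_s(w_s)-\langle F_s'(w_s),w_s^+-w_s\rangle\ge0$. Algorithm~\ref{alg} applies this update in runs that start at the leader. It needs neither $T$, $D$, the radii, nor the split of $F_t$ into $f_t$ and $r$.

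\begin{algorithm}[ht]
\caption{Localized FIOL}\label{alg}
Play any $w_1\in\Omega$. For $N=1,2,4,\dots$, process rounds $N+1,\dots,2N$ as follows, stopping after round $2N$.
\begin{enumerate}
\item Set the budget $a=0$ and the counter $z=0$.
\item \emph{Leader rounds.} While $z\le2a$: in the next round $t$, play $v_{t-1}$ and add $e_t$ to $z$.
\item \emph{Calibration.} Set $a=z$, \ $\ell=a/(2G\sqrt N)$ and $\eta=\alpha a/(4G^2N)$.
\item \emph{Run.} Let $n$ be the last completed round. Play $w_{n+1}=v_n$ and then $w_{s+1}=w_s^+$, until the end of the first round $t$ with $\Delta(v_t,v_n)\ge\ell$.
\item \emph{Test.} Take a point $u$ on the segment $[v_{t-1},v_t]$ with $\Delta(u,v_n)=\ell$. If $E_n(u)\ge a+e_t$, go to step 4. Otherwise the test fails: set $z=e_t$ and go to step 2.
\end{enumerate}
\end{algorithm}

The point $u$ in step 5 exists by continuity, since $\Delta(v_{t-1},v_n)<\ell$. The analysis rests on two lemmas, one for a single move of the leader and one for a run. All proofs are in the appendix.

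\begin{lemma}\label{lem:jump}
For $t\ge2$, we have $e_t+\frac t{t-1}E_{t-1}(v_t)\le2G\|v_t-v_{t-1}\|$ and $e_t\le2G\rho_{t-1}$.
\end{lemma}

\begin{lemma}\label{lem:run}
Suppose a run starts at $v_n$ and contains rounds $n+1,\dots,t$. For every $u\in\Omega$ with $\Delta(u,v_n)\le\ell$,
\[
R_t-R_n\le a+E_t(u)-E_n(u).
\]
If $\|F_s'(w_s)\|_*\le G$ in these rounds, then $\sum_{s=n+1}^t\delta_s$ may be subtracted from the right side.
\end{lemma}

The term $-E_n(u)$ is what pays for the restarts. It leads to our main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass}, and let $T_k=\min\{2^{k+1},T\}$. For every $T$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
R_T\le R_1+\sum_{k\ge0:\,2^k<T}\min\Big\{20\,G\,2^{k/2}\max_{2^k\le n<T_k}\rho_n,\ \ 2\sum_{t=2^k+1}^{T_k}e_t\Big\}.
\end{equation}
In particular $R_T\le2R_T^{\rm FTL}$, and for every non-increasing $\varrho$ with $\rho_t\le\varrho(t)$ for $t<T$,
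\begin{equation}\label{eq:env}
R_T\le R_1+40\,G\sum_{t<T}\frac{\varrho(t)}{\sqrt t}.
\end{equation}
If $\|F_s'(w_s)\|_*\le G$ in the rounds that belong to runs, the sum of $\delta_s$ over those rounds may be subtracted from each bound.
\end{theorem}

\begin{corollary}\label{cor}
Algorithm~\ref{alg} has all of the following guarantees at once.
\begin{enumerate}
\item[(i)] If $B_\psi\le D^2$ on $\Omega\times\Omega$, then $R_T\le R_1+97\,GD\sqrt{T/\alpha}$.
\item[(ii)] If $\bar F_t(u)-\bar F_t(v_t)\ge\mu\Delta(u,v_t)^q$ for all $u\in\Omega$ and $t<T$, where $\mu>0$ and $q>1$, then
\[
R_T\le R_1+40\,G\,(4G/\mu)^{1/(q-1)}\sum_{t<T}t^{-q/(2q-2)}.
\]
This is $O(1)$ for $q<2$, $O(\log T)$ for $q=2$, and $O(T^{(q-2)/(2q-2)})$ for $q>2$.
\item[(iii)] If every $F_t$ is $\sigma$-strongly convex relative to $\psi$, then $R_T\le R_1+320\,G^2(1+\log T)/(\alpha\sigma)$.
\item[(iv)] $R_T\le2\big(F_1(w_1)-F_T(v_T)+V_T\big)$, where $V_T=\sum_{t=2}^T\sup_\Omega(f_t-f_{t-1})$.
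\end{enumerate}
\end{corollary}

Parts (i) and (iii) correspond to Theorems 1 and 2 of \cite{SLLJZ18}, with larger absolute constants. Part (iv) corresponds to the variability bound of \cite{CO20}.

Part (ii) can be polynomially better than all of these bounds and than FTL. Take $\Omega=[-1,1]$, $r(w)=w^4/4$ and $f_t(w)=(-1)^tw$. Since $r(u)-r(v)-r'(v)(u-v)\ge(u-v)^4/12$, our regret is $O(T^{1/3})$. On this sequence $V_T=2(T-1)$, and FTL has regret $\Omega(T^{2/3})$ because $e_t=\frac34t^{-1/3}$ for odd $t\ge3$.

\subsection{The necessity of using past losses}
Call a deterministic algorithm \emph{$m$-streaming} if, after playing $w_t$, it makes at most $m$ queries to $F_t$ and never queries $F_t$ in a later round. A query specifies a point of $\Omega$, either directly or as the minimizer of $F_t+\chi$ for a continuous strictly convex $\chi$ chosen by the algorithm. The answer is that point, with the value and the subdifferential of $F_t$ there. This class contains OGD, FIOL with any step size rule based on such answers, AdaImplicit, MetaGrad and Maler.

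\begin{theorem}\label{thm:sep}
Consider the Euclidean case with $r=0$, where $\Omega$ is the unit ball, $T\ge2$ and $d\ge(m+4)T$. For every $m$-streaming algorithm there is a sequence of $4$-Lipschitz convex losses on which its regret is at least $\sqrt T/2$, while Algorithm~\ref{alg} with $G=4$ has regret $O(\sqrt{\log T})$.
\end{theorem}

Thus no sharper analysis of these methods could give Theorem~\ref{thm:main}.

\subsection{The optimality of localized FIOL}
This subsection concerns the Euclidean case, and the lower bounds allow randomized algorithms with full information. We first show that the sum in \eqref{eq:env} is tight for every profile, apart from a fixed number of initial terms.

\begin{theorem}\label{thm:profile}
Let $\varrho:\mathbb N\to(0,\infty)$ be non-increasing. There is an interval $\Omega$ on which, for every $T$ and every algorithm, some sequence of $G$-Lipschitz convex losses with $r=0$ satisfies $\rho_t\le\varrho(t)$ for all $t\le T$ and
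\[
\E R_T\ge\frac G{3072}\sum_{t=256}^T\frac{\varrho(t)}{\sqrt t}.
\]
\end{theorem}

We next compare the regret on each sequence with that of a learner who is told its geometry. For a convex $h$, let $\V_T(h)$ be the minimax expected regret over $T$ rounds for the losses $h(w)-\langle g_t,w\rangle$, where $h$ is \emph{known} and $\|g_t\|_2\le G$. For a given sequence, set
\[
\V_T^*=\max_{1\le n<T}\V_T(\bar F_n).
\]
Each game in this maximum has the same regularizer as the given sequence, and satisfies \eqref{eq:ass} with the same $G$.

\begin{theorem}\label{thm:local}
There are absolute constants $C,c>0$ such that the following hold for $T\ge16$.
\begin{enumerate}
\item[(a)] On every sequence satisfying \eqref{eq:ass}, Algorithm~\ref{alg} has $R_T\le R_1+C\,\V_T^*\log\log T$.
\item[(b)] There is an interval $\Omega$ on which, for every algorithm, some sequence satisfying \eqref{eq:ass} with $G=1$ has $R_1+\V_T^*\le6$ and $\E R_T\ge c\log\log T$.
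\end{enumerate}
\end{theorem}

\section{Computation}
Computing $\rho_t$ is a nonconvex problem, but Algorithm~\ref{alg} never does so. A round requires at most one subproblem \eqref{eq:fiol}, for which the solvers of \cite{SLLJZ18} apply in the cases treated there. It also requires one convex minimization to find $v_t$ and a constant number of evaluations of cumulative losses. The end of a run adds one scalar equation, which is quadratic in the Euclidean case. Finding the leader is the main extra cost over FIOL. Theorem~\ref{thm:sep} shows that, for deterministic methods in high dimension, it cannot be replaced by a bounded number of queries to the current loss.

There is a cheaper version when only the curvature of $r$ and $\Omega$ is of interest. Suppose $\Omega$ is compact and $\|f_t'(w_t)\|_*\le G$. Run Algorithm~\ref{alg} on the surrogate losses $\langle f_t'(w_t),\cdot\rangle+r$. The leader then depends only on $t$ and the sum of the subgradients, so $O(d)$ memory suffices. By convexity, the true regret is at most the surrogate regret. Theorem~\ref{thm:main} holds for every sequence, so it bounds the latter in terms of the surrogate radii.

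\section{Conclusion}
Restarting FIOL at the leader replaces the size of the domain in its regret bound by the critical radius of the cumulative loss. The bound adapts to unknown growth on adversarial sequences, is optimal for every profile of radii, and is out of reach of deterministic streaming methods. We have not optimized the absolute constants. The algorithm also needs $G$, and it does not adapt to the individual gradient norms as AdaImplicit does. Combining that adaptivity with localization remains open.

\appendix
\section{Proofs of the regret bounds}

\begin{proof}[Proof of Lemma~\ref{lem:jump}]
The function $\xi=F_t-\bar F_{t-1}$ is an average of differences $f_t-f_s$, so it is $2G$-Lipschitz. Since $S_t=\frac t{t-1}S_{t-1}+\xi$,
\[
e_t=S_t(v_{t-1})-S_t(v_t)=-\tfrac t{t-1}E_{t-1}(v_t)+\xi(v_{t-1})-\xi(v_t).
\]
This gives the first inequality. As $e_t\ge0$, it implies $E_{t-1}(v_t)\le2G\Delta(v_t,v_{t-1})$. Hence $\Delta(v_t,v_{t-1})\le\rho_{t-1}$ by \eqref{eq:rho}, and the first inequality gives $e_t\le2G\rho_{t-1}$.
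\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
The optimality condition of \eqref{eq:fiol} and the three-point identity give
\begin{equation}\label{eq:three}
F_s(w_s^+)-F_s(u)\le\frac{B_\psi(u,w_s)-B_\psi(u,w_s^+)-B_\psi(w_s^+,w_s)}\eta .
\end{equation}
Put $h=\bar F_n$ and $x=\|w_s-w_s^+\|$. Since $F_s-h$ is $2G$-Lipschitz and $2Gx-\frac{\alpha}{2\eta}x^2\le2\eta G^2/\alpha$,
\begin{equation}\label{eq:stab}
F_s(w_s)-F_s(w_s^+)-\frac{B_\psi(w_s^+,w_s)}\eta\le h(w_s)-h(w_s^+)+\frac{2\eta G^2}\alpha .
\end{equation}
Add \eqref{eq:three} and \eqref{eq:stab}, and sum over $s=n+1,\dots,t$. The terms in $h$ telescope to $h(v_n)-h(w_t^+)$, which is nonpositive because $v_n$ minimizes $h$. Since $t-n\le N$,
\[
\sum_{s=n+1}^t\big(F_s(w_s)-F_s(u)\big)\le\frac{\alpha\ell^2}{2\eta}+\frac{2\eta G^2N}\alpha=\frac a2+\frac a2 .
\]
The first claim now follows from the identity
\[
R_t-R_n=\sum_{s=n+1}^t\big(F_s(w_s)-F_s(u)\big)+E_t(u)-E_n(u).
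\]
If $\|F_s'(w_s)\|_*\le G$, the left side of \eqref{eq:stab} is at most $Gx-\delta_s-\frac\alpha{2\eta}x^2\le2\eta G^2/\alpha-\delta_s$. Using this in place of \eqref{eq:stab} gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $N=2^k<T$, and write $M=T_k$ and $\bar\rho=\max_{N\le n<M}\rho_n$. Divide the execution on rounds $N+1,\dots,M$ into stages $1,\dots,J$. A new stage begins whenever a test fails and the counter is reset, including a failure at round $M$. Let $z_j$ be the final value of the counter in stage $j$, and let $z_0=0$. All runs in stage $j$ have budget $a=z_j$.

The point $u$ of a test lies on $[v_{t-1},v_t]$, so $E_t(u)\le e_t$ by convexity. With Lemma~\ref{lem:run}, this gives the following bounds on the increase of the regret.
\begin{itemize}
\item A leader round adds $e_t$, which is included in the current counter.
\item A run that passes its test adds at most $a+e_t-E_n(u)\le0$.
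\item The failed run that ends stage $j$ adds at most $z_j+e_t$, and this $e_t$ is included in $z_{j+1}$.
\item A run that is unfinished at round $M$ adds at most $z_J$, by taking $u=v_M$ in Lemma~\ref{lem:run}.
\end{itemize}
Therefore
\begin{equation}\label{eq:acc}
R_M-R_N\le2\sum_{j=1}^Jz_j .
\end{equation}
Each $e_t$ enters at most one counter, so $\sum_jz_j\le\sum_{t=N+1}^Me_t$. This gives the second term of the minimum in \eqref{eq:main}.

For the first term, assume $\bar\rho<\infty$ and put $A=2G\sqrt N\bar\rho$. By Lemma~\ref{lem:jump}, $e_t\le A$ for $N<t\le M$. Consider a test with $a>A$. Then $\Delta(u,v_n)=\ell>\bar\rho\ge\rho_n$, so \eqref{eq:rho} gives
\[
E_n(u)>4G\sqrt n\,\ell\ge2a>a+e_t,
\]
and the test is passed. Hence $z_j\le A$ for all $j<J$. Step 2 ensures $z_j>2z_{j-1}$ for $j<J$, so $\sum_{j<J}z_j\le2A$. The last counter is increased only while it is at most $2z_{J-1}$, so $z_J\le2z_{J-1}+A\le3A$. By \eqref{eq:acc}, $R_M-R_N\le10A$. Summing over $k$ proves \eqref{eq:main}.

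The bound $R_T\le2R_T^{\rm FTL}$ follows because $R_1\ge0$. The bound \eqref{eq:env} follows from
\[
2^{k/2}\varrho(2^k)\le2\sum_{2^{k-1}<t\le2^k}\frac{\varrho(t)}{\sqrt t}.
\]
Under the subgradient hypothesis, each use of Lemma~\ref{lem:run} above also subtracts the gains of that run. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (i), use $\rho_t\le D\sqrt{2/\alpha}$ and $\sum_{2^k<T}2^{k/2}\le(2+\sqrt2)\sqrt T$ in \eqref{eq:main}. For (ii), definition \eqref{eq:rho} gives $\rho_t\le(4G/(\mu\sqrt t))^{1/(q-1)}$, and we apply \eqref{eq:env}. For (iii), strong convexity and the optimality of $v_t$ give $\bar F_t(u)-\bar F_t(v_t)\ge\sigma B_\psi(u,v_t)$. So (ii) applies with $q=2$ and $\mu=\alpha\sigma/2$.

For (iv), note that $e_t=F_t(v_{t-1})-F_t(v_t)-E_{t-1}(v_t)\le F_t(v_{t-1})-F_t(v_t)$. Hence
\[
R_T^{\rm FTL}\le F_1(w_1)-F_T(v_T)+\sum_{t=2}^T\big(F_t(v_{t-1})-F_{t-1}(v_{t-1})\big)\le F_1(w_1)-F_T(v_T)+V_T.\qedhere
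\]
\end{proof}

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We use a resisting oracle in the manner of \cite{NY83}. Let $K=\lfloor\log_2T\rfloor$ and $\mu=1/(2\sqrt{K+2})$. Epoch $k\in\{0,\dots,K\}$ consists of the rounds $t\le T$ with $2^k\le t<2^{k+1}$. Call a point \emph{visited} if it has been played or returned by a query. There are at most $(m+1)T$ such points.

\emph{Construction.} We choose unit vectors $b_0,\dots,b_{K+1}$ and $g_1,\dots,g_T$. The vector $b_k$ is chosen at the start of epoch $k$, the vector $b_{K+1}$ after round $T$, and $g_t$ just after $w_t$ is played. Each is orthogonal to all vectors chosen earlier and to all points visited so far. The bound on $d$ makes this possible. In round $t$ of epoch $k$, answer the queries according to
\[
\tilde f_t(u)=\langle g_t,u\rangle+Q_k(u),\qquad Q_k(u)=(\mu-\langle b_k,u\rangle)_+ .
\]
After round $T$, define
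\[
u^*=\mu\sum_{k=0}^{K+1}b_k-\frac1{2\sqrt T}\sum_{t=1}^Tg_t,\qquad
W_k(u)=\Big(\frac\mu2\|u-u^*\|_2-\mu+\langle b_{k+1},u\rangle\Big)_+ .
\]
Then $\|u^*\|_2^2=1/2$. For $t$ in epoch $k$, the true loss is $f_t=\tilde f_t+W_k$, which is convex and $4$-Lipschitz.

\emph{Regret of the streaming algorithm.} A point $u$ visited in epoch $k$ has $\langle b_{k+1},u\rangle=0$ and $\|u-u^*\|_2<2$. Hence $W_k$ vanishes in a neighborhood of $u$. Since $W_k\ge0$ everywhere, all the values, subdifferentials and minimizers returned for $\tilde f_t$ are also correct for $f_t$. The algorithm therefore makes the same plays on the true losses. We have $f_t(w_t)\ge0$ and $Q_k(u^*)=W_k(u^*)=0$, so $f_t(u^*)=-1/(2\sqrt T)$. Its regret is at least $\sqrt T/2$.

\emph{Regret of Algorithm~\ref{alg}.} For all $u$, we have $W_k(u)+Q_{k+1}(u)\ge\frac\mu2\|u-u^*\|_2$. If $t\ge4$ lies in epoch $k$, then epochs $k-2$ and $k-1$ each contain more than $t/8$ rounds. Also $\|\sum_{s\le t}g_s\|_2=\sqrt t$. Therefore
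\[
S_t(u)-S_t(u^*)\ge\big(\mu t/16-\sqrt t\big)\|u-u^*\|_2 .
\]
For $t>t_0=(272/\mu)^2$, the coefficient exceeds $16\sqrt t=4G\sqrt t$, so $v_t=u^*$ and $\rho_t=0$. For $t\le t_0$ we have $\rho_t\le2$. As $R_1\le8$, \eqref{eq:env} gives regret $O(\sqrt{t_0})=O(\sqrt{\log T})$.
\end{proof}

Theorems~\ref{thm:profile} and \ref{thm:local}(b) share one construction. Let $\ell_1\ge\ell_2\ge\dots>0$. Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs, with partial sums $Z_t$ and $Z_0=0$. Put $\Omega=I_1=[0,\ell_1]$. For $t\ge2$, let $I_t\subseteq I_{t-1}$ be the closed interval of length $\ell_t$ that shares the right endpoint of $I_{t-1}$ if $Z_{t-1}\ge0$, and the left endpoint otherwise. Let $m_t$ be the midpoint of $I_t$. Define
\[
\phi_t(u)=\tfrac32\dist(u,I_t)-\tfrac18\epsilon_tu,\qquad J_n=I_{\lceil n/6\rceil}.
\]
This random sequence does not depend on the learner. A lower bound in expectation therefore holds for some fixed realization.

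\begin{lemma}\label{lem:nest}
(i) Outside $J_n$, the function $\frac1n\sum_{t\le n}\phi_t$ increases away from $J_n$ with slope at least $9/8$.
(ii) There is a random point $u_T\in I_T$ such that every algorithm satisfies
\[
\E\sum_{t\le T}\big(\phi_t(w_t)-\phi_t(u_T)\big)\ge\frac1{48}\sum_{t\le T}\frac{\ell_t}{\sqrt t}.
\]
\end{lemma}

\begin{proof}
(i) At least $5n/6$ of the intervals $I_1,\dots,I_n$ lie in $J_n$, and the others contain $J_n$. So the slope is at least $\frac32\cdot\frac56-\frac18=\frac98$.

(ii) Let $M_0=0$ and $M_t=\max_{u\in I_t}Z_tu=Z_tm_t+\ell_t|Z_t|/2$, and let $u_T$ attain $M_T$. Then $\sum_t\phi_t(u_T)=-M_T/8$, while $\E\phi_t(w_t)\ge0$. By the choice of $I_t$, we also have $M_{t-1}=Z_{t-1}m_t+\ell_t|Z_{t-1}|/2$. Since $m_t$ is independent of $\epsilon_t$,
\[
\E(M_t-M_{t-1})=\tfrac{\ell_t}2\,\E(|Z_t|-|Z_{t-1}|)=\tfrac{\ell_t}2\Pr(Z_{t-1}=0).
\]
For odd $t$ this probability is at least $1/\sqrt{2t}$, because $\binom{2j}j4^{-j}\ge1/(2\sqrt j)$ for $j\ge1$. The sequence $\ell_t/\sqrt t$ is non-increasing, so its odd terms carry at least half of its sum. Hence $\E M_T\ge\frac16\sum_t\ell_t/\sqrt t$.
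\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Take $\ell_t=\varrho(256t)/2$ and $f_t=\frac G2\phi_t$, which is $G$-Lipschitz. For $n<256$, we have $\rho_n\le\ell_1\le\varrho(n)$. Let $n\ge256$. By Lemma~\ref{lem:nest}(i), $v_n\in J_n$ and $E_n(u)\ge\frac9{16}Gn\dist(u,J_n)$. If $|u-v_n|>2|J_n|$, this gives
\[
E_n(u)>\tfrac9{32}Gn|u-v_n|>4G\sqrt n\,|u-v_n|.
\]
So $\rho_n\le2|J_n|\le\varrho(n)$. By Lemma~\ref{lem:nest}(ii), $\E R_T\ge\frac G{192}\sum_{t\le T}\varrho(256t)/\sqrt t$. The claim follows because $\sum_{s=256t}^{256t+255}\varrho(s)/\sqrt s\le16\varrho(256t)/\sqrt t$.
\end{proof}

The next lemma uses coin flips with a random bias, a standard device for logarithmic lower bounds; see for example \cite{HLGS17}.

\begin{lemma}\label{lem:local}
In the Euclidean case, let $1\le n<T$. Then $\V_T(\bar F_n)\ge e_{n+1}/4$. If $n\ge1024$, then also
\[
\V_T(\bar F_n)\ge2^{-12}\,G\sqrt n\,\rho_n\log(eT/n).
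\]
\end{lemma}

\begin{proof}
Put $h=\bar F_n$ and $v=v_n$, and assume $\V_T(h)<\infty$. For a unit vector $x$, define
\[
H(\theta)=\sup_{w\in\Omega}\big\{\theta\langle x,w-v\rangle-h(w)+h(v)\big\}.
\]
This function is convex, and $H\ge0=H(0)$. It is finite on $[-G,G]$, since otherwise a constant sequence would force infinite regret.

Draw a random $\Theta\in[-G,G]$. Given $\Theta$, draw independent $y_t\in\{-G,G\}$ with mean $\Theta$, and use $g_t=y_tx$. Up to additive constants, the losses are $h(w)-h(v)-y_t\langle x,w-v\rangle$. Let $p_t=\E[\Theta\mid y_1,\dots,y_{t-1}]$. The learner's expected loss in round $t$ is at least $-\E H(p_t)$. The infimum of the cumulative loss is $-TH(\frac1T\sum_ty_t)$. Jensen's inequality, conditionally on $\Theta$, gives
\begin{equation}\label{eq:bayes}
\V_T(h)\ge\sum_{t=1}^T\E\big[H(\Theta)-H(p_t)\big].
\end{equation}

\emph{First claim.} We may assume $v_{n+1}\ne v$. Let $x$ point from $v$ to $v_{n+1}$. Lemma~\ref{lem:jump} gives
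\[
e_{n+1}\le2G\|v_{n+1}-v\|_2-2\big(h(v_{n+1})-h(v)\big)\le2H(G).
\]
With $\Theta$ uniform on $\{-G,G\}$, \eqref{eq:bayes} gives $\V_T(h)\ge H(G)/2$.

\emph{Second claim.} Let $\varepsilon=4G/\sqrt n\le G/8$. Take any $u\ne v$ that is feasible in \eqref{eq:rho} at time $n$, and put $L=\|u-v\|_2$ and $x=(u-v)/L$. Then $h(u)-h(v)\le\varepsilon L$, so $H(2\varepsilon)\ge\varepsilon L$. The second derivative of $H$ is a nonnegative measure $\nu$, and
\[
\nu([0,2\varepsilon])=H'_+(2\varepsilon)-H'_-(0)\ge L/2 .
\]
Let $\Theta$ be uniform on $[-\varepsilon,3\varepsilon]$. On this interval, $H(\theta)$ is an affine function plus $\int_{[-\varepsilon,3\varepsilon]}(\theta-b)_+\,\nu(db)$. Since $\E p_t=\E\Theta$,
\[
\E[H(\Theta)-H(p_t)]=\int_{[-\varepsilon,3\varepsilon]}\gamma_t(b)\,\nu(db),\qquad
\gamma_t(b)=\E(\Theta-b)_+-\E(p_t-b)_+ .
\]
Let $Y=(y_1,\dots,y_{t-1})$, and let $P_\theta$ be its law given $\Theta=\theta$. The identity $A-(A-B)_+=\min\{A,B\}$ gives
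\[
\gamma_t(b)=\sum_y\min\big\{\E[(\Theta-b)_+1_{Y=y}],\ \E[(b-\Theta)_+1_{Y=y}]\big\}\ge0 .
\]
Let $b\in[0,2\varepsilon]$ and $\tau=G/(4\sqrt{\max\{n,t\}})\le\varepsilon$. Restricting both expectations to $|\Theta-b|\le\tau$ yields
\[
\gamma_t(b)\ge\frac1{4\varepsilon}\int_0^\tau s\,\big(1-{\rm TV}(P_{b+s},P_{b-s})\big)\,ds .
\]
For one observation, the Kullback--Leibler divergence between the two laws is at most their $\chi^2$ divergence, which is $4s^2/(G^2-(b-s)^2)\le16s^2/(3G^2)$. Pinsker's inequality gives ${\rm TV}^2\le8t\tau^2/(3G^2)\le1/6$. Thus $\gamma_t(b)\ge\tau^2/(16\varepsilon)$, and \eqref{eq:bayes} yields
\[
\V_T(h)\ge\frac{GL\sqrt n}{2048}\sum_{t=1}^T\frac1{\max\{n,t\}}
\ge\frac{GL\sqrt n}{2048}\Big(1+\log\frac{T+1}{n+1}\Big)\ge\frac{GL\sqrt n}{4096}\log\frac{eT}n .
\]
Take the supremum over $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
(a) Apply Lemma~\ref{lem:local} to \eqref{eq:main}. The blocks with $2^k<1024$ contribute at most $2\sum_{t=2}^{\min\{1024,T\}}e_t\le2^{13}\V_T^*$ in total. Each later block $k$ contributes at most $20\cdot2^{12}\,\V_T^*/\log(eT/T_k)$. Let $K$ be the index of the last block. For $k<K$ we have $T/T_k\ge2^{K-1-k}$, so
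\[
\sum_{k\le K}\frac1{\log(eT/T_k)}\le1+\sum_{j=0}^{K-1}\frac1{1+j\log2}=O(\log\log T).
\]

(b) For $t\le T$, put $\sigma_t=\log(e^2T/t)\ge2$ and $\ell_t=1/(48\sigma_t\sqrt t)$. The lengths are non-increasing, because the derivative of $\sigma_t\sqrt t$ in $t$ is $(\sigma_t/2-1)/\sqrt t\ge0$. Take $r=0$ and
\[
f_t(u)=\phi_t(u)+\tfrac{\sigma_t}2(u-m_t)^2 .
\]
Each quadratic term has slope at most $\sigma_1\ell_1=1/48$ in absolute value on $\Omega$. The difference of the distances to two nested intervals is $1$-Lipschitz. So $f_t-f_s$ has Lipschitz constant at most $\frac32+\frac14+\frac1{24}<2$, and \eqref{eq:ass} holds with $G=1$. Also $R_1\le1$.

The quadratic term in round $t$ is nonnegative, and it is at most $\sigma_t\ell_t^2/8$ at $u_T$. By Lemma~\ref{lem:nest}(ii),
\[
\E R_T\ge\frac7{8\cdot48^2}\sum_{t\le T}\frac1{t\sigma_t}
\ge\frac7{8\cdot48^2}\int_1^T\frac{dt}{t\log(e^2T/t)}
=\frac7{8\cdot48^2}\log\Big(1+\frac{\log T}2\Big).
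\]

It remains to show that $\V_T(\bar F_n)\le5$ for every $n<T$ and every realization. By Lemma~\ref{lem:nest}(i), $\bar F_n$ increases away from $J_n$ with slope at least $\frac98-\frac1{48}>1$. So for any losses $\bar F_n(w)-g_tw$ with $|g_t|\le1$, the best fixed point lies in $J_n$. These losses are $3$-Lipschitz and $\sigma_n$-strongly convex, and $|J_n|\le1/(\sigma_n\sqrt n)$.

Run projected OGD on $J_n$ with step sizes $1/(\sigma_n(t+n))$. Its regret in round $t$ against $u\in J_n$ is at most
\[
\frac{\sigma_n(t+n-1)}2(w_t-u)^2-\frac{\sigma_n(t+n)}2(w_{t+1}-u)^2+\frac9{2\sigma_n(t+n)} .
\]
Summing over $t$, and using $\log(1+T/n)\le\sigma_n$, we obtain
\[
\V_T(\bar F_n)\le\frac{\sigma_nn|J_n|^2}2+\frac{9\log(1+T/n)}{2\sigma_n}\le\frac14+\frac92<5.\qedhere
\]
\end{proof}

\end{document}
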